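# On global stabilization of translation-invariant nonholonomic systems with unknown incompressible drift by bounded randomized controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-affine systems on $\mathbb R^d\times K$, with $K$ compact, are studied. The control vector fields are invariant under translations and satisfy Hörmander's condition. The drift is time-varying, bounded, Lipschitz, and incompressible. It is unknown and may be much stronger than the controls. A feedback law is constructed that alternates at random between a homing control and trigonometric oscillations, the drift being independent of these random choices. Suppose that the large-scale mean of the drift stays below a certain threshold by a prescribed margin. Then this single law brings every initial state into any neighborhood of the target, in a time that is linear in the distance and has an exponential tail. If the drift also vanishes at the target to a sufficient order, with a known local bound, a local modification of the law gives global exponential convergence and Lyapunov stability. The threshold cannot be increased even if the drift is known, and no deterministic law has these properties. For an underwater vehicle, the threshold is one half of its maximal speed.

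## 1. Introduction

Driftless nonholonomic systems can be stabilized by time-varying feedback [6], and explicit oscillating controllers are available for any degree of nonholonomy [10, 12]. An unknown time-varying drift was included by Grushkovskaya and Zuyev [11], whose main example is an underwater vehicle exposed to waves and currents. For systems of degree at most three, they proved practical stability under a bounded drift and exponential convergence under a drift with a cubic zero at the target. Practical stability can also be obtained with transverse functions [20]. Both methods overpower the drift, so the control amplitude grows with its size. This leaves open what feedback can achieve when the actuators are weaker than the drift.

Controllability results suggest that the size of the drift is not the real obstacle. On a compact manifold, arbitrarily small controls suffice for an autonomous conservative or recurrent drift under a rank condition [2, 17, 18]. In $\mathbb R^d$, Burago, Ivanov, and Novikov [3, 4] showed that a slow, fully actuated swimmer can reach every point of a bounded incompressible flow with small mean. Their theorem covers time-varying flows, but it asserts only that a suitable control exists for each given flow. The constructive version of Kryzhevich and Stepanov [16] concerns a known autonomous flow.

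In this paper, we show that neither full actuation nor knowledge of the flow is needed. We consider translation-invariant systems on $\mathbb R^d\times K$, with $K$ compact, of any degree of nonholonomy. The drift is bounded, uniformly Lipschitz, and incompressible or nearly so. The results are as follows.

- One bounded randomized feedback reaches any neighborhood of the target from every initial state, for all such drifts whose space-time mean is below a threshold by a prescribed margin. The feedback does not depend on the size, the Lipschitz constant, or the length scale of the drift.
- Under a local vanishing condition like that of [11], this gives global exponential stabilization.
- The threshold is sharp, and the guaranteed speed of approach can be made arbitrarily close to the worst-case optimum. Both statements hold even in comparison with controllers that know the drift in advance.

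As a by-product, the controllability theorem of [4] extends to nonholonomic systems, with a space-time mean in place of the spatial mean at each instant. Our regularity assumption is stronger than that of [4], where local Lipschitz continuity is enough.

Several ideas in the proofs come from elsewhere. The main estimate combines Rantzer's density functions [21], Davies' exponential weights [7], and the variance identity for nonreversible Markov chains [8]. Volume growth of reachable sets is used in [3, 4, 5]. Lemma 2 adapts Krener's argument [15] to a Lipschitz drift by a computation familiar from Frobenius-type theorems for currents (cf. [1]). Lemma 1 uses the algebraic solvability of underdetermined equations [9], and the minorization and renewal arguments are standard [19].

Section 2 describes the feedback and states the results, which are proved in Section 3. Section 4 treats the two examples of [11].

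## 2. Main results

### 2.1. Problem statement

Let $K$ be a compact connected smooth manifold without boundary, possibly a point. Put $D=\mathbb R^d\times K$, $d\ge1$, and $n=\dim D$. We study the system

$$\dot x=g(t,x)+\sum_{i=1}^m u_if_i(x),\qquad x=(p,q)\in D,\qquad \|u\|\le U. \tag{1}$$

Here $p$ is the position, $q$ collects the orientation and shape variables, and $U>0$ is prescribed. The target is $x^*=(0,q^*)$.

Fix a smooth positive probability measure $\nu$ on $K$. Divergences and Jacobians are taken with respect to $\mu=dp\otimes\nu$. The $\mathbb R^d$-component of a vector field $X$ is denoted by $X^p$. A smooth field is called *invariant* if it does not depend on $p$.

**Assumption 1 (Rank condition).** The fields $f_i$ are invariant. Together with their Lie brackets of length at most $r$, they span $T_xD$ at each $x\in D$.

**Assumption 2 (Admissible drift).** The field $g$ is defined on $\mathbb R\times D$ and is measurable in $t$. It is bounded by $M$ and is $M$-Lipschitz in $x$. Moreover, $|\operatorname{div}g|\le\kappa$ almost everywhere, and for a positive integer $L$,

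$$\Big|\frac1{L^{d+1}}\int_{t_0}^{t_0+L}\!\!\int_{(p_0+[0,L]^d)\times K}g^p(t,x)\,d\mu\,dt\Big|_f\le\Delta\quad\text{for all }t_0,\ p_0. \tag{2}$$

The norm $|\cdot|_f$ is defined below. We write $\mathcal G(M,L,\Delta,\kappa)$ for the class of such drifts, so that $\kappa=0$ is the incompressible case. No relation between $M$ and $U$ is assumed. The drift is arbitrary within its class, but it is fixed before the controller makes its random choices.

### 2.2. Notations and definitions

We embed $K$ in a Euclidean space and use the Euclidean norm $\|\cdot\|$ for distances and tangent vectors. Open balls in $D$ are denoted by $B_\rho(x)$, and $\|\cdot\|_1$ is the sum of the absolute values of the components. We write $L_X$ for the Lie derivative and $\nabla_fw=(L_{f_1}w,\dots,L_{f_m}w)$. A *cell of side $S$* is a set $(p+[0,S)^d)\times K$.

The *mean* of an invariant field is $\bar X=\int_KX^p\,d\nu$. For $a:K\to\mathbb R^m$, put $F_a=\sum_ia_if_i$, and let

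$$\mathcal A=\{a\in C^\infty(K;\mathbb R^m):\ \|a\|\le1,\ \operatorname{div}F_a=0\},\qquad \mathcal V=\{\bar F_a:\ a\in\mathcal A\}.$$

Thus $\mathcal V$ consists of the mean velocities produced by volume-preserving invariant feedbacks of amplitude at most one.

**Lemma 1.** *Under Assumption 1, the closure of $\mathcal V$ is the unit ball of a norm on $\mathbb R^d$. In addition, some finite family of fields $F_a$, $a\in\mathcal A$, is bracket generating on $D$.*

We denote this norm by $|\cdot|_f$.

### 2.3. Control functions

Choose $\bar U\in(0,U)$, and then $\theta\in(0,\frac12)$ with $(1-\theta)(1-2\theta)U\ge\bar U$. Take a norm $\Lambda$ on $\mathbb R^d$ that is smooth outside the origin and satisfies $(1-\theta)|p|_f\le\Lambda(p)\le|p|_f$. Then

$$|\nabla\Lambda(p)\cdot v|\le|v|_f,\qquad \nabla\Lambda(p)\cdot\frac{-p}{|p|_f}\le-(1-\theta).$$

Hence each direction $p$ has a conical neighborhood on which $\nabla\Lambda\cdot\bar F_a<-(1-2\theta)$ for some $a\in\mathcal A$. A partition of unity gives $a^1,\dots,a^l\in\mathcal A$ and smooth functions $\chi_k\ge0$ on $\mathbb R^d$ with $\sum_k\chi_k\le1$. These functions are homogeneous of degree zero for $\Lambda(p)\ge1$, and the fields $X_k=F_{a^k}$ satisfy

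$$\sum_{k=1}^l\chi_k(p)\,\nabla\Lambda(p)\cdot\bar X_k\le-(1-2\theta)\quad\text{for }\Lambda(p)\ge1. \tag{3}$$

We append the family from Lemma 1, with $\chi_k=0$, so that $X_1,\dots,X_l$ are bracket generating.

Let $\mathcal P_N$ be the convex body of $1$-periodic $\mathbb R^l$-valued trigonometric polynomials $\phi$ of degree at most $N$ with $\max_t\|\phi(t)\|_1\le U$. A *random oscillation* is obtained by choosing $N\ge0$ with probability $2^{-N-1}$ and then choosing $\phi$ uniformly in $\mathcal P_N$.

Let $\phi_0,\phi_1,\dots$ be random oscillations. On the period $[j,j+1)$, set

$$u=\sum_{k=1}^l\eta_k\,a^k(q),\qquad \eta=\begin{cases}U\chi(p)&\text{with probability }1-\theta,\\ \phi_j(t)&\text{with probability }\theta.\end{cases} \tag{4}$$

The mode is chosen once per period, and all random choices are independent. We have $\|u\|\le U$, and the closed-loop system has unique Carathéodory solutions. The law (4) depends only on the fields $f_i$, the measure $\nu$, and the numbers $U,\bar U$.

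### 2.4. Stabilization of system (1)

Let $\tau_\rho$ be the first integer $j\ge0$ with $x(j)\in B_\rho(x^*)$.

**Theorem 1.** *Let Assumption 1 hold, and let $u$ be given by (4). For any $M$, $L$, $\Delta\in[0,\bar U)$, and $\sigma\in(0,\bar U-\Delta)$, there is a $\kappa>0$ with the following property. For each $\rho>0$, there are $C,\lambda>0$ such that*

$$\mathbb E\,e^{\lambda\tau_\rho}\le C\,e^{\lambda|p^0|_f/\sigma} \tag{5}$$

*for every $g\in\mathcal G(M,L,\Delta,\kappa)$ and every initial state $x(0)=(p^0,q^0)\in D$.*

In particular, $\tau_\rho$ exceeds $|p^0|_f/\sigma+s$ with probability at most $Ce^{-\lambda s}$. The magnitude $M$ affects the constants, but not the speed $\sigma$.

A drift that is stronger than the controls near $x^*$ can expel the state again. To keep the state at the target, we impose a local condition, which for $r=3$ is the one used in [11, Corollary 1]:

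$$\|g(t,x)\|\le M_0\|x-x^*\|^r\quad\text{for all }t\text{ and all }x\in B_{\delta_0}(x^*). \tag{6}$$

**Corollary 1.** *Let Assumption 1 hold, and let $M_0,\delta_0>0$ be given. There are a $\rho>0$ and a modification of (4) on the periods that start in $B_\rho(x^*)$, still with $\|u\|\le U$, such that the following holds. For any $M,L,\Delta,\sigma,\kappa$ as in Theorem 1, there are $C,\lambda>0$ such that*

$$\mathbb E\,\sup_{t\ge0}\,e^{\lambda t}\|x(t)-x^*\|\le C\,e^{\lambda|p^0|_f/\sigma}$$

*for every $g\in\mathcal G(M,L,\Delta,\kappa)$ satisfying (6) and every $x^0\in D$. If $x^0\in B_\rho(x^*)$, then, for all outcomes of the random choices,*

$$\|x(t)-x^*\|\le C\|x^0-x^*\|^{1/r}e^{-t/r},\qquad t\ge0.$$

Thus $x^*$ is Lyapunov stable, and the solution from each initial state converges to it exponentially, both almost surely and in the mean. The proof of Theorem 1 also gives exact controllability.

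**Corollary 2.** *Let Assumption 1 hold. For any $M$, $L$, $\Delta\in[0,U)$, and $\sigma\in(0,U-\Delta)$, there are $\kappa,C>0$ with the following property. For each $g\in\mathcal G(M,L,\Delta,\kappa)$, system (1) can be steered from any $x^0$ at time $0$ to any $x^1$ at any time $t_1\ge|p^1-p^0|_f/\sigma+C$.*

The next theorem shows that the threshold $U$ and the speed $U-\Delta$ cannot be increased, and that randomization is necessary.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Let $\Delta\ge0$, $\epsilon>0$, and $|v|_f=1$. There are $M,C>0$ and a smooth autonomous $g\in\mathcal G(M,1,\Delta,0)$ such that every trajectory of (1) with $p^0\in[0,\infty)v$ satisfies*

$$|p(t)|_f\ge|p^0|_f-(U-\Delta+\epsilon)t-C,\qquad t\ge0.$$

*If $\Delta>U+\epsilon$, then all trajectories of (1) tend to infinity.*

*(b) Let $n\ge2$, $\Delta>0$, and $x^0\ne x^*$. Consider any deterministic controller, that is, any nonanticipative map from state trajectories to admissible controls. For some $M$ and $L$, there is a $g\in\mathcal G(M,L,\Delta,0)$, vanishing near $x^*$, for which $x(t)\equiv x^0$ is a closed-loop solution.*

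## 3. Proofs of the main results

### 3.1. Proof of Lemma 1

Call two invariant fields *equivalent* if they have the same mean and the same divergence. For $w=\xi\cdot p+\psi(q)$,

$$\int_KL_Xw\,d\nu=\xi\cdot\bar X-\int_K\psi\operatorname{div}X\,d\nu,$$

so equivalence means that these integrals agree for all such $w$. If $Y,Z$ are invariant, then $L_Yw$ and $L_Zw$ are functions on $K$. Integration by parts shows that, for $c\in C^\infty(K)$,

$$c\,[Y,Z]\quad\text{is equivalent to}\quad\operatorname{div}(cZ)\,Y-\operatorname{div}(cY)\,Z.$$

By Assumption 1, any invariant field $X$ is a finite combination of brackets, with coefficients in $C^\infty(K)$ that vanish where $X$ does. Repeated use of the above rule removes all brackets. Therefore $X$ is equivalent to some $F_a$, where $a$ is smooth and vanishes on every open set on which $X$ vanishes.

Taking $X=\partial/\partial p_i$ and rescaling $a$, we see that $\mathcal V$ spans $\mathbb R^d$. It is also convex, symmetric, and bounded, which proves the first assertion.

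The second assertion is clear if $K$ is a point. Otherwise, fix $q_0\in K$. Some $f_i$ has a nonzero $K$-component at $q_0$, for if not, the $K$-components of all brackets would vanish there. After a constant invertible change of the frame, all $f_i$ have this property.

Solving a transport equation, we find $c_i\in C^\infty(K)$ with $c_i>0$ and $\operatorname{div}(c_if_i)=0$ near $q_0$. The function $\operatorname{div}(c_if_i)$ has zero integral and compact support in the connected manifold $K\setminus\{q_0\}$. It is therefore the divergence of a field on $K$ that vanishes near $q_0$. By the first part, it equals $\operatorname{div}F_a$ for some $a$ vanishing near $q_0$.

The field $c_if_i-F_a$ is divergence-free and coincides with $c_if_i$ near $q_0$. These $m$ fields are bracket generating near $q_0$. Rescaling them and covering $K$ by finitely many such neighborhoods completes the proof. ∎

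### 3.2. Properties of random oscillations

Every solution of (1), (4) is a trajectory of the system

$$\dot x=g(t,x)+\sum_{k=1}^l\eta_k(t)X_k(x),\qquad\|\eta(t)\|_1\le U, \tag{7}$$

and every trajectory of (7) is admissible for (1). Let $\Psi^\eta$ be the flow map of (7) over one period. In this subsection, we use only that $g$ is bounded by $M$ and is $M$-Lipschitz.

**Lemma 2.** *There are $r_0,c_0>0$, depending on $g$ only through $M$, with the following property. For each $x^0\in D$, there is a ball $B'$ of radius $r_0$ such that a random oscillation $\phi$ satisfies*

$$\mathbb P\big(\Psi^\phi(x)\in A\big)\ge c_0\,\mu(A)\quad\text{for all }x\in B_{r_0}(x^0)\text{ and all Borel }A\subset B'.$$

*Proof.* First fix $g$ and $x^0$. Choose $t_*\in(0,1)$ so small that all trajectories from $x^0$ remain in a compact part of one chart until time $t_*$.

We construct instants $0=t_0<\dots<t_n<t_*$ and controls $\eta^1,\dots,\eta^n$. The control $\eta^i$ equals $U/2$ times a coordinate vector on $[t_{i-1},t_i)$ and vanishes elsewhere. For $s\in[0,1]^k$, let $E_k(s)$ be the state at time $t_k$ under the control $\sum_{i\le k}s_i\eta^i$. This map is Lipschitz. We require that the functional

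$$\mathcal T_k(\omega)=\int_{[0,1]^k}E_k^*\omega$$

on smooth compactly supported $k$-forms be nonzero. This holds for $k=0$, where $\mathcal T_0(\omega)=\omega(x^0)$.

Suppose that it holds for some $k<n$. The set $\Sigma=E_k(\partial[0,1]^k)$ is compact and has zero $k$-dimensional Hausdorff measure. By the area formula, $E_k^*\omega=0$ almost everywhere on $E_k^{-1}(\Sigma)$. Hence $\mathcal T_k$ remains nonzero on forms supported outside $\Sigma$, and we restrict attention to such forms. Stokes' formula then gives $\mathcal T_k\circ d=0$.

Consider the smooth fields $Y$ with $\mathcal T_k\circ\iota_Y=0$, where $\iota$ is the interior product. They form a module over smooth functions. The identities

$$L_Y=d\,\iota_Y+\iota_Y\,d,\qquad \iota_{[Y,Z]}=L_Y\iota_Z-\iota_ZL_Y$$

show that they also form a Lie algebra. If this algebra contained $X_1,\dots,X_l$, it would contain all fields. Since $k<n$, each $k$-form is a sum of forms $\iota_Y\varpi$, so $\mathcal T_k$ would vanish. Consequently, $\mathcal T_k(\iota_{X_i}\varpi)\ne0$ for some index $i$ and some $(k+1)$-form $\varpi$.

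Use this index for $\eta^{k+1}$, and put $t_{k+1}=t_k+h$. By Grönwall's inequality, $E_{k+1}(s,s')-E_k(s)$ is $O(h)$ and has Lipschitz constant $O(h)$ in $s$. Likewise, $E_{k+1}(s,s')-\frac U2hs'X_i(E_k(s))$ has Lipschitz constant $O(h^2)$ in $s'$. Thus

$$\mathcal T_{k+1}(\varpi)=\pm\tfrac U2\,h\,\mathcal T_k(\iota_{X_i}\varpi)+O(h^2)\ne0$$

for small $h$. This completes the induction.

Since $\mathcal T_n(\psi\,dz)=\int\psi(z)\deg(E_n,z)\,dz$, the Brouwer degree of $E_n$ is nonzero at some point outside the image of the boundary. So there is a ball covered by every continuous map that is uniformly close to $E_n$. This property survives composition with the flow of $g$ from $t_n$ to $1$, which is a homeomorphism. It therefore holds for the map $s\mapsto\Psi^{\eta_s}(x^0)$, where $\eta_s=\sum_is_i\eta^i$.

Give the set of drifts with constant $M$ the topology of locally uniform convergence of $\int_0^tg(t',x)\,dt'$ on $[0,1]\times D$. This set is compact by the Arzelà–Ascoli theorem. Solutions depend continuously on $g$ in this topology, on the initial state, and on $\eta\in L^1$.

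We may thus replace the $\eta^i$ by their Fejér means of a large order $N$, which preserves the bound $\|\eta_s(t)\|_1\le U/2$. There is then a ball $B'$ covered by each of the maps

$$s\mapsto\Psi^{\zeta+\eta_s}(x),$$

for all drifts near $g$, all $x$ near $x^0$, and all $\zeta$ in a small ball $\mathcal Z\subset\frac12\mathcal P_N$ centered at zero. These maps have a common Lipschitz constant. Hence, for $A\subset B'$, the preimage of $A$ under each of them has Lebesgue measure at least $c\mu(A)$.

By Fubini's theorem, there is an $s$ such that $\Psi^{\zeta+\eta_s}(x)\in A$ for a fraction at least $c\mu(A)$ of the $\zeta\in\mathcal Z$. Since $\mathcal Z+\eta_s\subset\mathcal P_N$, the required inequality holds in a neighborhood of $(g,x^0)$.

By translation, it suffices to consider $x^0\in\{0\}\times K$. The pairs $(g,x^0)$ then form a compact set, and a finite cover gives uniform $r_0$ and $c_0$. ∎

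Lemma 2 yields a Poincaré inequality that is uniform in the drift.

**Lemma 3.** *Let $\Phi$ be either $\Psi^\phi$ or the flow map of (1), (4) over one or more periods. For a bounded Borel function $w$, put $W(x)=w(\Phi(x))$. Then, for every cell $Q$ of side $S$,*

$$\min_{c\in\mathbb R}\ \mathbb E\int_Q(W-c)^2\,d\mu\le C_S\int_Q\operatorname{Var}W(x)\,d\mu,$$

*where $C_S$ depends only on $S$, $M$, and the feedback.*

*Proof.* Let $h(x)=\mathbb EW(x)$. Let $w'(y)$ be the expectation of $W$ given that the state after the first period is $y$. For $x\in B_{r_0}(x^0)$, Jensen's inequality and Lemma 2 give

$$\operatorname{Var}W(x)\ge\theta c_0\int_{B'}\big(w'-h(x)\big)^2d\mu\ge c\,\big(h(x)-\bar w'\big)^2.$$

Here $\bar w'$ is the average of $w'$ over $B'$, which does not depend on $x$. Hence

$$(h(x)-h(y))^2\le C\big(\operatorname{Var}W(x)+\operatorname{Var}W(y)\big)\quad\text{if }\|x-y\|<r_0.$$

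Divide $Q$ into finitely many pieces of positive measure and of diameter less than $r_0/2$. Since $Q$ is connected, any two pieces are joined by a chain of pieces with touching closures. Apply the last inequality along such a chain and average over the intermediate points. This gives

$$\int_Q\int_Q(h(x)-h(y))^2\,d\mu\,d\mu\le C_S\int_Q\operatorname{Var}W\,d\mu.$$

The lemma follows because $\mathbb E(W-c)^2=(h-c)^2+\operatorname{Var}W$. ∎

### 3.3. Proof of Theorem 1

We first show that the state returns quickly to a bounded set, and then that it can pass from this set to the target. The class $\mathcal G(M,L,\Delta,\kappa)$ is invariant under time shifts, translations of $p$, and the reversal $g(t,x)\mapsto-g(-t,x)$. All constants below are uniform over this class.

**Step 1: a weighted estimate.** Fix $\sigma<\sigma_1<\sigma_2<\sigma_3<\bar U-\Delta$. Let $F(t,x)$ be the random right-hand side of (1), (4). Since $\operatorname{div}X_k=0$ and the $\chi_k$ are homogeneous at infinity,

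$$|\operatorname{div}F|\le\kappa+\frac{C_0}{1+\Lambda(p)}.$$

We shall choose, in this order, a small $\epsilon>0$, a large multiple $S$ of $L$, a large $R$, and a small $\beta>0$. Constants in $O(\cdot)$ do not depend on these four parameters. Put $\alpha=C_0/\epsilon$, $\kappa=\epsilon\beta$, and

$$V=\beta\Lambda+\alpha\ln(1+\Lambda),\qquad\gamma=\beta+\frac{\alpha}{1+\Lambda}.$$

Then $\nabla V=\gamma\nabla\Lambda$ and $|\operatorname{div}F|\le\epsilon\gamma$.

Tile $D$ by cells $Q$ of side $S$ with corners $p_Q\in S\mathbb Z^d$. Let $\mathcal C$ be the union of the cells with $\Lambda(p_Q)<R$. Fix a cell $Q$ outside $\mathcal C$, and write $\gamma_Q=\gamma(p_Q)$ and $\xi_Q=\nabla\Lambda(p_Q)$. Since $\beta\le\gamma_Q\le\beta+\alpha/R$, the choice of $R$ and $\beta$ makes $\gamma_Q$ as small as we wish.

Let $\Phi_t$ be the closed-loop flow starting at an integer instant, which we take to be $0$. It is bi-Lipschitz. Denote its Jacobian by $J_t$, and define

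$$\Gamma=V-V\circ\Phi_L+\ln J_L,\qquad Z=\frac{\Gamma}{L\gamma_Q}.$$

Along trajectories starting in $Q$, and for $0\le t\le L$, we have $\gamma\nabla\Lambda=\gamma_Q(\xi_Q+O(S/R))$. Liouville's formula gives $\ln J_t=O(\epsilon\gamma_Q)$. Thus, almost everywhere on $Q$,

$$Z(x)=-\frac1L\int_0^L\xi_Q\cdot F^p(t,\Phi_t(x))\,dt+O(\epsilon+S/R). \tag{8}$$

In particular, $Z=O(1)$.

The bijection $\Phi_t$ moves points by a bounded distance. So the symmetric difference of $\Phi_t(Q)$ and $Q$ has measure $O(S^{d-1})$, and a change of variables yields

$$S^{-d}\int_QF^p(t,\Phi_t(x))\,d\mu=S^{-d}\int_QF^p(t,x)\,d\mu+O(\epsilon+1/S).$$

Random oscillations have a symmetric distribution, so $\mathbb EF=g+(1-\theta)U\sum_k\chi_kX_k$. Moreover, $Q$ is a union of cells of side $L$. From (2), (3), and (8), we obtain

$$S^{-d}\,\mathbb E\int_QZ\,d\mu\ge\bar U-\Delta-O(\epsilon+1/S+S/R).$$

Let $\langle\cdot\rangle$ denote the average over the random choices and over $Q$ with the normalized weight $e^{-V}d\mu$. The weight varies on $Q$ by a factor $1+O(S\gamma_Q)$. We can therefore choose the parameters so that $\langle Z\rangle\ge\sigma_3$.

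For a bounded Borel function $w$, put $W=w\circ\Phi_L$, $Tw=\mathbb EW$, and $c=\langle W\rangle$. The Cauchy–Schwarz inequality, Young's inequality, and Lemma 3 give

$$\begin{aligned}\langle W^2Z\rangle&=\langle W^2\rangle\langle Z\rangle+\big\langle(W^2-c^2)(Z-\langle Z\rangle)\big\rangle\\&\ge\sigma_3\langle W^2\rangle-C\langle W^2\rangle^{1/2}\langle(W-c)^2\rangle^{1/2}\\&\ge\sigma_2\langle W^2\rangle-C_S'\langle\operatorname{Var}W\rangle,\end{aligned}$$

where $C_S'$ does not depend on $R$ or $\beta$. Using $e^\Gamma\ge1+\Gamma$ and $\langle W^2\rangle=\langle(Tw)^2\rangle+\langle\operatorname{Var}W\rangle$, we get

$$\langle W^2e^\Gamma\rangle\ge(1+L\gamma_Q\sigma_2)\langle(Tw)^2\rangle+(1-L\gamma_QC_S')\langle\operatorname{Var}W\rangle.$$

For large $R$ and small $\beta$, the last term is nonnegative and $1+L\gamma_Q\sigma_2\ge e^{L\beta\sigma_1}$.

For each realization, a change of variables gives $\int_DW^2e^\Gamma e^{-V}d\mu=\int_Dw^2e^{-V}d\mu$. Summing over the cells outside $\mathcal C$, we conclude that

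$$\int_{D\setminus\mathcal C}(Tw)^2e^{-V}d\mu\le\vartheta^2\int_Dw^2e^{-V}d\mu,\qquad\vartheta=e^{-L\beta\sigma_1/2}. \tag{9}$$

**Step 2: return to $\mathcal C$ from every initial state.** Fix an integer $I$. For $0\le i\le I$, let $w_i(x)$ be the probability that the solution with $x(iL)=x$ is outside $\mathcal C$ at all the instants $iL,(i+1)L,\dots,IL$. Then $w_i=\mathbf 1_{D\setminus\mathcal C}\,T_iw_{i+1}$, where $T_i$ is the operator $T$ for the interval $[iL,(i+1)L]$. Since $e^{-V}$ is integrable, (9) implies

$$\|w_ie^{-V/2}\|_{L^2(\mu)}\le C\vartheta^{I-i}.$$

Apply Lemma 2 to the last period of the interval, and separate the measure $\theta c_0\mu|_{B'}$ from the transition probability. For $w\ge0$, this gives

$$T_iw(x)\le(1-c_1)\sup_{O_x}w+C\|w\|_{L^2(O_x)}.$$

Here $O_x$ is a ball centered at $x$, and neither its radius nor $c_1>0$ depends on $R$ or $\beta$. For $x\notin\mathcal C$, the oscillation of $V$ on $O_x$ is $O(\beta+\alpha/R)$. So, for large $R$ and small $\beta$, we have $\vartheta\ge1-c_1/4$, and the numbers $s_i=\sup_Dw_ie^{-V/2}$ satisfy

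$$s_i\le(1-c_1/2)s_{i+1}+C\vartheta^{I-i},\qquad s_I\le1.$$

Hence $s_0\le C\vartheta^I$. The four parameters are now fixed.

Put $\lambda_0=\beta\sigma_1/2$. Since $\sigma_1>\sigma$, we have $e^{V/2}\le Ce^{\lambda_0|p|_f/\sigma}$. Therefore the first integer instant $\tau_{\mathcal C}$ at which the state lies in $\mathcal C$ satisfies

$$\mathbb P(\tau_{\mathcal C}>t)\le Ce^{-\lambda_0(t-|p^0|_f/\sigma)},\qquad t\ge0. \tag{10}$$

**Step 3: exact steering from $\mathcal C$.** We claim that, after decreasing $\kappa$, there is an integer $N_0$ with the following property. System (7) can be steered from any $x^0\in\mathcal C$ to any $x^1\in\mathcal C$ in any integer time $N\ge N_0$.

The right-hand side of (10) is less than one for $t\ge|p^0|_f/\sigma+C$. Applying (10) to translated drifts, we find the following. For any $p'\in\mathbb R^d$, system (7) can be brought into the translate $p'+\mathcal C$ within $|p^0-p'|_f/\sigma+C$ periods. It can then be kept at a bounded distance from $p'$ forever, by alternating one uncontrolled period with a return to $p'+\mathcal C$. By Lemma 2, the set reachable from any point in one period contains almost all of a ball of radius $r_0$.

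Let $A_j$ be the reachable set of (7) from $x^0$ at time $j$. It is compact. The preceding observations give $S_1,c_2>0$ with the following property. If $G$ is the cell of side $bS_1$ with corner $0$, divided into $b^d$ cells $Q$ of side $S_1$, then

$$\mu(A_j\cap Q)\ge c_2\quad\text{for all these cells and all }j\ge N_1(b). \tag{11}$$

We show that $A_j$ eventually fills most of $G$. Let $j\ge N_1(b)$, and put $h(x)=\mathbb P(\Psi^\phi(x)\in A_{j+1})$, where the flow is taken over $[j,j+1]$. Then $h=1$ on $A_j$. Lemma 3 with $w=\mathbf 1_{A_{j+1}}$ gives $\int_Q(h-c)^2d\mu\le C\int_Qh(1-h)\,d\mu$ for some $c$. By (11), the left-hand side is at least $c_2(1-c)^2$, so we may replace $c$ by $1$ after increasing $C$.

Now $1-h=(1-h)^2+h(1-h)$ and $h(1-h)\le h-\mathbf 1_{A_j}$. Consequently,

$$\int_Q(1-h)\,d\mu\le C_1\Big(\mu(Q\setminus A_j)-\int_Q(1-h)\,d\mu\Big).$$

Put $e_j=\mu(G\setminus A_j)$. Summation over the cells gives $\int_G(1-h)\,d\mu\le\frac{C_1}{1+C_1}e_j$. The map $\Psi^\phi$ has Jacobian at most $e^\kappa$, and $\Psi^\phi(G)$ contains all of $G$ except a boundary layer of bounded width. Hence

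$$e_{j+1}\le e^\kappa\int_G(1-h)\,d\mu+Cb^{d-1}\le\frac{e^\kappa C_1}{1+C_1}\,e_j+Cb^{d-1}.$$

The constants do not depend on $b$. Decrease $\kappa$ so that the coefficient of $e_j$ is less than one. Then $e_j\le C_2b^{d-1}$ for all $j\ge N_2(b)$, with $C_2$ independent of $b$.

Next apply (11) to the time-reversed system starting from $x^1$ at time $N$. The states at time $N-N_1(b)$ that can be steered to $x^1$ at time $N$ occupy measure at least $c_2b^d$ in $G$. Fix $b>C_2/c_2$. For $N\ge N_0:=N_1(b)+N_2(b)$, this set must meet $A_{N-N_1(b)}$. The claim follows.

**Step 4: reaching the target.** Consider two trajectories of (7) on $[0,N_0]$ with the same initial state and with controls $\eta,\eta'$. Integration by parts and Grönwall's inequality give

$$\|x(N_0)-x'(N_0)\|\le C\max_{t\le N_0}\Big\|\int_0^t(\eta-\eta')\,dt'\Big\|.$$

The admissible controls on one period form a compact set in the corresponding metric. By Fejér approximation, the distribution of a random oscillation has full support in this set. So all balls of a given radius have probabilities bounded below by a positive constant.

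Step 3, with $x^1=x^*$, now gives a constant $c_3=c_3(\rho)>0$ with the following property. Whenever the state is in $\mathcal C$ at an integer instant, it is in $B_\rho(x^*)$ after $N_0$ further periods with conditional probability at least $c_3$.

Call these $N_0$ periods an *attempt*. The first attempt starts at $\tau_{\mathcal C}$, and each later one starts at the first integer instant in $\mathcal C$ after the preceding attempt has ended. The speed is bounded, so (10) shows that the time $t'$ between two successive starts has a uniform exponential tail. For small $\lambda<\lambda_0$, its conditional moments therefore satisfy

$$\mathbb Ee^{\lambda t'}\le1+c_3/2,\qquad\text{and hence}\qquad\mathbb E\big[e^{\lambda t'}\mathbf 1_{\text{failure}}\big]\le1-c_3/2.$$

Summing over the number of failures gives $\mathbb Ee^{\lambda\tau_\rho}\le C\,\mathbb Ee^{\lambda\tau_{\mathcal C}}$. Together with (10), this proves (5). ∎

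### 3.4. Proof of Corollary 1

Let $\delta=\|x(j)-x^*\|$ be small. By the ball-box theorem (see [14]), the driftless system can be steered from $x(j)$ to $x^*$ with $\|u\|\le U$ in a time $t'\le C\delta^{1/r}<1$. Choose such a control as a Borel function of $x(j)$. Apply it to (1), and set $u=0$ for the rest of the period.

On $[j,j+t']$, the state stays within $C\delta^{1/r}$ of $x^*$, so $\|g\|\le C\delta$ by (6). Comparison with the driftless trajectory gives $\|x(j+t')-x^*\|\le C\delta^{1+1/r}$. During the rest of the period, the distance grows by a factor of at most $e^{M_0}$. These constants depend on the drift only through $M_0$ and $\delta_0$. Hence there is a $\rho>0$ such that, for $\delta<\rho$,

$$\|x(j+1)-x^*\|\le\delta/e,\qquad\max_{j\le t\le j+1}\|x(t)-x^*\|\le C\delta^{1/r}.$$

Use this control on every period that starts in $B_\rho(x^*)$. The local estimate of the corollary follows by iteration.

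The modified loop coincides with the original one until $\tau_\rho$. Since the speed is bounded, $\|x(t)-x^*\|\le C(1+\tau_\rho-t)$ for $t\le\tau_\rho$. By Jensen's inequality, (5) persists when $\lambda$ is decreased, so we may assume $\lambda\le1/r$. Then $\|x(t)-x^*\|\le Ce^{\lambda(\tau_\rho-t)}$ for all $t\ge0$, and (5) completes the proof. ∎

### 3.5. Proof of Corollary 2

Choose $\bar U\in(\Delta+\sigma,U)$, and translate so that $p^1=0$. Use the zero control for less than one time unit, so that the remaining time is an integer. By (10), the state can be brought into $\mathcal C$ within $|p^0|_f/\sigma+C$ periods. Step 3 then steers it to $x^1\in\mathcal C$ at exactly the time $t_1$. ∎

### 3.6. Proof of Theorem 2

(a) Choose $\xi$ such that $\xi\cdot v=1$ and $\xi\cdot p\le|p|_f$ for all $p$. We first show that

$$H:=\inf_{\psi\in C^\infty(K)}\int_K\|\nabla_f(\xi\cdot p+\psi)\|\,d\nu\le1. \tag{12}$$

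We use the following consequence of subelliptic regularity [13, 22], applied to the bracket generating $K$-components of the $f_i$. There are $s<\infty$ and $C$ such that every smooth function $h$ on $K$ with zero integral equals $\operatorname{div}F_{\nabla_f\psi}$ for a smooth $\psi$ with $\max_K\|\nabla_f\psi\|\le C\|h\|_{L^s}$.

The number $H$ is the distance from a point to a subspace of $L^1(K;\mathbb R^m)$. By the Hahn–Banach theorem, there is a measurable $a$ with $\|a\|\le1$, with $\operatorname{div}F_a=0$ in the sense of distributions, and with $\xi\cdot\bar F_a=H$. Mollify $a$ in charts and combine the results by a partition of unity. This gives smooth $a_j$ with $\|a_j\|\le1$ and $a_j\to a$ in $L^s$. By Friedrichs' commutator lemma, $\operatorname{div}F_{a_j}\to0$ in $L^s$.

The quoted estimate removes these divergences by smooth corrections that tend to zero uniformly. After multiplication by factors tending to one, we obtain $a_j'\in\mathcal A$ with $\xi\cdot\bar F_{a_j'}\to H$. Since $|\bar F_{a_j'}|_f\le1$, inequality (12) follows.

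Now choose $w=\xi\cdot p+\psi(q)$ and a smooth function $b(q)\ge\|\nabla_fw\|$ with $\bar b=\int_Kb\,d\nu\le1+\epsilon/U$. Put

$$g(p,q)=\Big(\big(\Delta+Ub(q)-U\bar b\big)v,\ 0\Big).$$

This field is invariant and divergence-free, and its mean is $\Delta v$. Along every trajectory of (1),

$$\dot w=L_gw+u\cdot\nabla_fw\ge\Delta-U\bar b\ge\Delta-U-\epsilon.$$

Since $\psi$ is bounded, both assertions follow.

(b) Let $u(t)$ be the response of the controller to the constant trajectory $x^0$. For $n\ge2$, the germ of a smooth divergence-free field extends to a divergence-free field supported in a small ball, by cutting off a potential. So there is a linear map assigning to each $z\in T_{x^0}D$ such a field $Y_z$, with $Y_z(x^0)=z$ and with support in a fixed ball away from $x^*$.

Put $g(t,\cdot)=Y_{z(t)}$, where $z(t)=-\sum_iu_i(t)f_i(x^0)$. The averages in (2) are $O(L^{-d})$, and $x(t)\equiv x^0$ is a closed-loop solution. ∎

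**Remark.** For $n\ge2$, the same cutoff makes the drift in (a) vanish near $x^*$, and it changes the averages in (2) by $O(L^{-d})$. If $\Delta>U+\epsilon$, trajectories with large $w(x^0)$ still escape. The threshold is therefore also sharp among drifts satisfying (6).

## 4. Examples

### 4.1. Underwater vehicle with drift

With a rotation matrix in place of the Euler angles, the vehicle of [11] in a moving fluid is described by

$$\dot p=u_1Re_1+v(t,p),\qquad\dot R=R\,\widehat{(u_2,u_3,u_4)}+\widehat{\Omega(t,p)}\,R,\qquad(p,R)\in\mathbb R^3\times SO(3).$$

The hat denotes the skew-symmetric matrix of a vector. The water velocity $v$ is divergence-free, and $\Omega$ is the angular velocity imposed by the flow. Both are bounded and uniformly Lipschitz in $p$. Assumption 1 holds with $r=2$, and the drift is incompressible when $\nu$ is the Haar measure.

For $a\in\mathcal A$, we have

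$$\xi\cdot\bar F_a\le\int_{SO(3)}|\xi\cdot Re_1|\,d\nu=\tfrac12\|\xi\|.$$

The feedbacks $a=(\tanh(N\xi\cdot Re_1),0,0,0)$ belong to $\mathcal A$ and approach this bound as $N\to\infty$. Hence $|p|_f=2\|p\|$. The homing mode can be built from these feedbacks: it applies forward thrust when the vehicle faces the target and reverse thrust otherwise.

Theorem 1 thus applies, with $\bar U$ close to $U$, whenever the large-scale mean current is bounded by a constant less than $U/2$. For the drift $v=(0,v_0,v_1\sin(\omega t+\varphi))$, $\omega>0$, considered in [11], the only condition is $|v_0|<U/2$. The wave amplitude $v_1$ is unrestricted. One may also add a smooth spatially periodic incompressible flow with zero mean and any amplitude.

The constant $1/2$ is sharp within this class of flows. Given a unit vector $\xi$ and $\epsilon>0$, choose a smooth $1$-periodic curve $G(t)\in SO(3)$ such that

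$$\int_0^1|e\cdot G(t)^\top\xi|\,dt\le\tfrac12+\epsilon\quad\text{for all unit vectors }e.$$

This holds if $G^\top\xi$ is nearly equidistributed on the sphere. Let $\Omega(t)$ be the angular velocity of $G(Nt)$. Then $R=G(Nt)\tilde R$, where $\tilde Re_1$ moves with speed at most $U$. So the average of $|\xi\cdot Re_1|$ over each interval of length $1/N$ is at most $\frac12+\epsilon+U/N$. For small $\epsilon$ and large $N$, a constant current in the direction $\xi$ that is faster than $U/2$ carries the vehicle away under every control.

### 4.2. Front-wheel drive car

Here $p=(x_1,x_2)$, the angles $(x_3,x_4)$ range over the torus with the uniform measure, and

$$f_1=(\cos x_3\cos x_4,\ \sin x_3\cos x_4,\ \sin x_4,\ 0)^\top,\qquad f_2=(0,0,0,1)^\top.$$

Assumption 1 holds with $r=3$ [11]. For any angle $\varphi$, the feedback

$$a=\Big(\cos(x_3-\varphi)\cos x_4,\ \tfrac12\sin(x_3-\varphi)\sin^2x_4\Big)$$

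belongs to $\mathcal A$ and has mean $\bar F_a=\frac14(\cos\varphi,\sin\varphi)$. Therefore $|p|_f\le4\|p\|$.

Actuator errors $n_1(t),n_2(t)$ produce the drift $g=n_1f_1+n_2f_2$. Both $f_1$ and $f_2$ have zero divergence and zero mean, so Assumption 2 holds with $\Delta=\kappa=0$. Thus, for any $U>0$, one feedback (4) reaches every neighborhood of the target almost surely, for every pair of bounded measurable errors, even if they exceed $U$ at all times.

## 5. Conclusions

For translation-invariant nonholonomic systems on $\mathbb R^d\times K$ with a bounded, Lipschitz, incompressible drift, the worst-case control amplitude needed to reach a target is determined by the large-scale mean of the drift. A randomized feedback that knows nothing about the flow comes arbitrarily close to the threshold and the worst-case speed of a fully informed controller. Under the local condition (6), it also gives global exponential stabilization.

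The constants $C$, $\lambda$, and $\kappa$ come from compactness arguments and are not explicit. The critical case $\Delta=U$ and systems without translation invariance are not covered.
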